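\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\sref}[1]{\S~\ref{sec:#1}}
\newcommand{\fref}[1]{Figure~\ref{fig:#1}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\N}{{\mathcal N}}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\it Proof.\/}}{\hfill$\Box$\medskip}

\begin{document}
\title{How to Couple to the Future:\\ One Perfect Sample per Coalescence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace*{-50pt}
\begin{abstract}
Running a coupled Markov chain forwards until it coalesces gives a
biased sample.  We show that an unbiased one can be found on the same
trajectory before it coalesces a second time.  More generally, when
the random maps are i.i.d.\ and coalescence detection has the
funnelling property, a forward run with $k+1$ successive coalescences
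contains $k$ independent perfectly random states, and a cyclic
rotation of the maps locates them.  This draws on average $(k+1)T$
maps, where $T$ is the mean coalescence time, and rereads only maps
from before the first coalescence.  A version that rereads nothing
draws on average at most $(k+12)T$ maps, against $4(k+1)T$ for
Wilson's read-once coupling from the past.  Every black-box sampler
needs $kT$.  We also find the cost of limited memory.  For black-box
rules that take their samples from one forward trajectory, store $m$
states on average, and know $T$ to within a factor of two, the best
long-run number of maps per sample is $(1+m^{-1+o(1)})T$ in the worst
case.
\end{abstract}

\section{Introduction}

Anyone who learns coupling from the past (CFTP) \citep{pw} is warned
against coupling to the future.  If we apply random maps going
forwards in time until all starting states have been sent to one
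state, then that state is in general not stationary.  For example,
consider the walk on $\{0,1,2\}$ driven by the equally likely maps
$U(x)=\min(x+1,2)$ and $D(x)=\max(x-1,0)$.  Its stationary
distribution is uniform, but a forward run can coalesce only at $0$ or
$2$.

\citet{wilson} found a way to run forwards all the same.  His
read-once CFTP groups the maps into independent composite maps, and
returns the state just before the second coalescent composite map.
The grouping is timed by an independent run.  The maps of that run are
thrown away, and so is any progress towards coalescence that straddles
two groups.  If $T$ is the mean coalescence time, then $k$ samples
take up to $4(k+1)T$ maps on average.

Here we ask whether the grouping is needed.  Suppose that we simply
run the chain forwards, and restart the coalescence detection each
time that it succeeds.  This cuts the trajectory into {\it cycles\/}
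of mean length $T$, each of which ends in a biased state.  Does each
cycle also contain an unbiased state that we can point to?  Every
cycle after the first one does.

\medskip
\noindent{{\bf Main Result:\ }\it
Suppose that the random maps are i.i.d., that each can be applied to
several states and sets when it is drawn, and that coalescence
detection has the funnelling property and takes finite mean time $T$.
\begin{enumerate}
\item Given the first $k+1$ cycles of a forward run, a deterministic
  rule picks one time from each of the last $k$ cycles, and the states
  at these times are independent and exactly stationary.  The rule
  does not use the distribution of the maps.  It draws $(k+1)T$ maps
  on average, and rereads only maps of the first cycle.
\item With no rereading, $k$ independent exact samples can be obtained
  from at most $(k+12)T$ maps on average.
\item For all large $m$ there is a read-once rule that takes
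  independent exact samples from one forward trajectory, holds on
  average at most $m$ states and sets at any given time, and draws
  $(1+O(\log^2 m/m))\,T$ maps per sample in the long run.  These
  bounds assume an estimate of $T$ to within a factor of two;
  exactness does not.
\end{enumerate}
}

We prove corresponding lower bounds for black-box samplers, which
learn about the maps only through coalescence tests.  This class
includes CFTP and read-once CFTP.  Each such sampler needs $kT$ maps
on average, however often it rereads them.  So reading once costs at
most an additive $12T$, no matter how many samples are wanted.  For
rules that take their samples from one forward trajectory we can say
more.  The count $(k+1)T$ in part 1 is exactly optimal on a class of
systems that includes an arbitrarily small perturbation of every
system.  The rereading in part 1 cannot be avoided by a rule that sees
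only which stretches of the stream are coalescent.  And the overhead
in part 3 cannot in general be less than a constant times $1/m$.

Our measure of cost is the number of maps drawn from the source.  This
is the relevant cost when the source is slow, or when the maps are
inputs to a real system that we can watch but cannot rewind.  Our
algorithms apply each map to several sets, so we do not claim that
they do less arithmetic than Wilson's.  Parts 1 and 2, as we implement
them, store a state for every step.

Several ingredients come from earlier work.  Part 1 rests on a
rotation argument in the style of the cycle lemma of \citet{dm}.  The
words that we rotate form what are called semaphore codes \citep{bpr},
and random walks on these codes were studied by \citet{rss}.
\citet{mr} lay independent CFTP runs end to end to make one path; we
find such a chain of runs inside a path that was generated forwards.
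Part 2 includes a length-biasing step of the kind studied for
regenerative processes by \citet{agt}.  Parts 2 and 3 use Wilson's
device of selecting a time by the coalescence of the block that
follows it, which he relates to PASTA \citep{wolff}.

One can also run read-once CFTP with blocks of a fixed length, as
\citet{br} do.  The best length gives $\min_n n/\Pr[\tau\le n]$ maps
per sample, where $\tau$ is the coalescence time.  This is close to
$T$ when $\tau$ is sharply concentrated, but it is about $1.57\,T$ for
the latch example of \sref{limits}.  A tradeoff between memory and
wasted random bits, for explicitly given distributions, is proved by
\citet{ds}.  For a recent survey of perfect sampling see \citet{cm}.

We set up notation in \sref{background}, and prove the three parts of
the main result in \sref{future}, \sref{readonce}, and \sref{memory}.
The lower bounds are in \sref{limits}.

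\section{Background on coupling from the past}
\label{sec:background}

It is convenient to call the random maps {\it letters}, and a finite
sequence of them a {\it word}.  A word acts on the state space by
applying its letters from left to right.  Subwords always consist of
consecutive letters.  The source produces letters $f_1,f_2,\ldots$,
and we write $f(s,t]$ for the word $f_{s+1}\cdots f_t$.  The
trajectory is $X_t=f_t(X_{t-1})$, with $X_0$ arbitrary.

To test a word, one starts a set at the whole state space, and at each
letter replaces it with a superset of its image.  If the set becomes a
singleton we call the word {\it coalescent\/}; Wilson says
``officially coalescent.''  The funnelling property \citep{km} says
that the updates respect inclusion, so a set that was started earlier
stays inside one that was started later.  We use the following
properties, and take all sets of words to be measurable.
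\begin{enumerate}
\item[(A)] The letters are i.i.d.
\item[(B)] A coalescent word acts as a constant map.  A word with a
  coalescent subword is coalescent.  The empty word is not coalescent.
\item[(C)] The first time $\tau$ at which $f(0,\tau]$ is coalescent is
  almost surely finite.
\end{enumerate}
By looking at disjoint blocks of length $n$ we see that
$\Pr[\tau>jn]\le\Pr[\tau>n]^j$.  Hence $T=\E\tau$ is finite, and
\begin{equation}\label{eq:blocks}
  T\,\Pr[\tau\le n]\le n .
\end{equation}

Let $\N$ be the set of words that are not coalescent.  A {\it forward
word\/} is a coalescent word that falls into $\N$ when its last letter
is deleted, and a {\it backward word\/} is one that does so when its
first letter is deleted.  Let $\F$ and $\B$ be the sets of forward and
backward words.  Let $\mu$ be the measure on words whose restriction
to each length $n$ is the distribution of $f(0,n]$.  Whether we add
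letters on the right or on the left, the chance that the first $n$ of
them fail to coalesce is $\Pr[\tau>n]$.  Therefore
\[
  \mu(\F)=\mu(\B)=1,\qquad \mu(\N)=T,
\]
and a random forward or backward word (drawn from $\mu$) has mean
length $T$.  Coupling to the future returns the constant value of a
random forward word.  CFTP returns the constant value of a random
backward word, and the theorem of \citet{pw} is that this value has
the stationary distribution $\pi$.  So our task is to find independent
random backward words inside a stream that is generated forwards.

Let the {\it rank\/} of a word be the largest number of disjoint
coalescent subwords that it contains.

\begin{lemma}\label{lem:factor}
A word has rank $r$ if and only if it factors as $w_1\cdots w_r u$
with each $w_i\in\F$ and $u\in\N$, and also if and only if it factors
as $v s_1\cdots s_r$ with $v\in\N$ and each $s_i\in\B$.  Both
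factorizations are unique.
\end{lemma}

\begin{proof}
Repeatedly removing the shortest coalescent prefix gives a
factorization of the first kind for some $r$, and there is no other.
The rank is then at least $r$.  Given any disjoint coalescent
subwords, induction and (B) show that the $i$th of them cannot end
before $w_i$ ends.  An $(r+1)$st would lie inside $u$, which is
impossible.  The second statement is the mirror image of the first.
\end{proof}

Write $\F^r$ and $\B^r$ for the sets of concatenations of $r$ forward
words and of $r$ backward words.  By uniqueness, $\mu$ restricted to
either set is a probability measure under which the $r$ factors are
independent.  Let $\tau_i$ be the first time at which $f(0,\tau_i]$
has rank $i$.  The cycles $f(\tau_{i-1},\tau_i]$ are independent
random forward words.

For $t\ge\tau_1$ let $\psi(t)$ be the largest $s$ for which $f(s,t]$
is coalescent.  The function $\psi$ is nondecreasing, and
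$f(\psi(t),t]$ is a backward word.  We can compute $\psi$ while
reading each letter once: start a set at every time, apply each new
letter to all the sets, and drop a set when it becomes a singleton.
We refer to these sets, together with the values of $X_t$ and
$\psi(t)$ so far, as the {\it table}.  The table tells us which
subwords of the stream are coalescent.

{\it Remark:\/} For a monotone system of two-valued spins with
single-site updates, all the sets fit into one array.  By funnelling,
the starting times for which a given site is determined are those up
to some threshold, so we store one threshold per site.  When a site is
updated at time $t$, its new threshold is either $t-1$ or the
threshold of one of the sites that it reads.  The smallest threshold
is $\psi(t)$.

\section{Coupling to the future}
\label{sec:future}

The algorithm is given in \fref{future}.  A forward run may begin with
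letters that are not needed for any of its coalescences.  The
algorithm moves such letters to the end, one at a time, until the
first letter is needed.  It then cuts the resulting word into backward
words.

\begin{figure}[htb]
\begin{tabbing}
\hspace*{4ex}\=\hspace*{3ex}\=\hspace*{3ex}\=\kill
\>CoupleToTheFuture ($k$)\\
\>\>run the chain until time $\tau_{k+1}$\\
\>\>$W := f(0,\tau_{k+1}]$;\quad $d:=0$\\
\>\>{\tt while} $W$ without its first letter has rank at least $k+1$\\
\>\>\>move the first letter of $W$ to the end;\quad $d:=d+1$\\
\>\>factor $W$ into backward words $s_1\cdots s_{k+1}$\\
\>\>{\tt for} $i:=1$ {\tt to} $k$\\
\>\>\>{\tt output} $X_{\sigma_i}$, where $\sigma_i=d+|s_1\cdots s_i|$
\end{tabbing}
\caption{Pseudocode for coupling to the future.  The rotated word is
used only to choose the times $\sigma_i$.  The outputs are states of
the original trajectory.}
\label{fig:future}
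\end{figure}

For the walk on $\{0,1,2\}$, a word is coalescent when it contains
$UU$ or $DD$.  Suppose that $k=1$ and both cycles are $DUU$.  One move
turns $DUU\,DUU$ into $UUD\,UUD$, and then the loop stops.  The output
is $X_4=1$, the state at which a forward run never coalesces.  For
another example, suppose that a word is coalescent only when one of
its letters is, as with Wilson's composite maps.  The loop then moves
all the letters before the first coalescent one, and
$\sigma_i=\tau_{i+1}-1$.  In this case we recover read-once CFTP.

To see that the algorithm is correct, put $r=k+1$, and call a word
{\it full\/} if its rank is at least $r$.  Deleting a letter from
either end lowers the rank by at most one.  So by
Lemma~\ref{lem:factor}, $\F^r$ consists of the full words that cease
to be full when their last letter is deleted, and $\B^r$ consists of
those that cease to be full when their first letter is deleted.

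\begin{lemma}\label{lem:rotate}
Started from any word $w_1\cdots w_r\in\F^r$, the loop stops after
fewer than $|w_1|$ moves.  It defines a bijection from $\F^r$ to
$\B^r$ that preserves $\mu$.
\end{lemma}

\begin{proof}
Let $W_e$ be the starting word with its first $e$ letters moved to the
end.  Suppose that the loop makes an $e$th move.  The word $W_e$
without its last letter is the word $W_{e-1}$ without its first
letter, and the loop has just found this to be full.  So $W_e$ is
full, but is not in $\F^r$.  Since $W_{|w_1|}=w_2\cdots w_rw_1$ is in
$\F^r$, the loop stops at some $d<|w_1|$.  The word $W_d$ is full and
fails the test, so it is in $\B^r$.

Now consider the mirror image of the loop, which moves the last letter
to the front for as long as the word without its last letter is full.
By what we have just seen, it takes $W_d$ to $W_{d-1}$, and so on down
to $W_0$, where it stops because $W_0\in\F^r$.  By symmetry, the
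mirror loop takes every word of $\B^r$ into $\F^r$, and the original
loop undoes it.  So the two are inverse bijections.  On the words with
a given length and a given value of $d$, the bijection is a fixed
permutation of the positions.  Such a permutation preserves $\mu$ by
(A), and there are countably many of these pieces.
\end{proof}

Thus $s_1,\ldots,s_r$ are independent random backward words.  It
remains to check that the first $k$ of them occur in the real stream,
and do not wrap around its end.  Let $\ell=\tau_r$.  Since $s_r$ is
nonempty, $\sigma_k<\ell+d$.  If $\sigma_k=\ell+e$ with $0\le e<d$,
then $W_e=s_rs_1\cdots s_k$ is in $\B^r$, and the loop would have
stopped after $e$ moves.  Hence $\sigma_k<\ell$.  With $\sigma_0=d$,
it follows that $s_i=f(\sigma_{i-1},\sigma_i]$ for $i\le k$, so that
$X_{\sigma_i}$ is the constant value of $s_i$.  The outputs are
therefore independent draws from $\pi$.

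The word $f(0,\sigma_i]$ contains $s_1\cdots s_i$, so its rank is at
least $i$.  If its rank were larger, then $f(0,\sigma_k]$ would be
full, contrary to $\sigma_k<\ell$.  Thus
\[
  \tau_i\le\sigma_i<\tau_{i+1},
\]
and we get one sample per cycle.  Every word that the algorithm tests
is a subword of $f_1\cdots f_\ell f_1\cdots f_d$.  So it is enough to
keep the table, and to feed it $f_e$ a second time at the $e$th move.
Since $d<\tau_1$ and $\E\tau_{k+1}=(k+1)T$, this proves part 1 of the
main result.

{\it Remark:\/} As far as drawing maps is concerned, the algorithm is
``temptation free'' in Wilson's sense, and on every stream.  A user
who starts over at time $s$ must wait until $f(s,t]$ is full, and by
then $f(0,t]$ is full as well.

\section{Read-once coupling to the future}
\label{sec:readonce}

To avoid rereading, we replace the last cycle by a different kind of
word.  Call a word drawn from $\mu/T$ on $\N$ an {\it anchor}.  Run
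the chain for $k$ cycles, and append an independent anchor.  By the
first factorization in Lemma~\ref{lem:factor}, the result has the
distribution $\mu/T$ on the words of rank $k$.  By the second, it is
equal to $vs_1\cdots s_k$, where $v$ is an anchor and
$s_1,\ldots,s_k$ are independent random backward words.  So if $t$ is
its length, then
\[
  X_t,\ X_{\psi(t)},\ \ldots,\ X_{\psi^{k-1}(t)}
\]
are independent draws from $\pi$, and they can be read off the table.

We must still produce an anchor, without knowing $T$.  The procedure
in \fref{anchor} makes one attempt to do so.

\begin{figure}[htb]
\begin{tabbing}
\hspace*{4ex}\=\hspace*{3ex}\=\hspace*{3ex}\=\kill
\>TryAnchor ()\\
\>\>$M :=$ the length of a fresh forward word, which is then discarded\\
\>\>$V :=$ a uniformly random element of $\{0,\ldots,M-1\}$\\
\>\>draw fresh letters $g_1,g_2,\ldots$ until $g(0,\tau]$ is coalescent\\
\>\>{\tt if} $V\ge\tau$ {\tt fail}\\
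\>\>$J :=$ the largest integer less than $\tau$ with $J\equiv V \pmod M$\\
\>\>go on drawing letters up to $g_{J+M}$\\
\>\>{\tt if} $g(J,J+M]$ is coalescent {\tt return} $g(0,J]$, {\tt else fail}
\end{tabbing}
\caption{One attempt to generate an anchor.  Attempts are repeated
independently until one succeeds.}
\label{fig:anchor}
\end{figure}

By (B), the attempt succeeds with $J=j$ exactly when $g(0,j]\in\N$,
$V\equiv j\pmod M$, and $g(j,j+M]$ is coalescent.  The last two
conditions are independent of $g(0,j]$, and hold together with
probability
\[
  q=\E\bigl[1_{\{M'\le M\}}/M\bigr],
\]
where $M'$ is an independent copy of $M$.  This does not depend on
$j$.  So the attempt succeeds with probability $q\,\mu(\N)=qT$, and
when it succeeds it returns an anchor.  By symmetry and Jensen's
inequality,
\[
  2q\ \ge\ \E\frac1{\max(M,M')}\ \ge\ \frac1{2T}.
\]
Each attempt therefore succeeds with probability at least $1/4$.  It
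draws at most $2M+\tau$ letters, which is $3T$ on average.  By Wald's
identity, the anchor costs at most $12T$ letters on average.

No letter has to be read twice.  We save the table at time $\tau_k$,
and feed the letters $g_i$ of each attempt to a copy of it as they are
drawn.  If the attempt fails we discard the copy.  If it succeeds we
use the entries of the copy up to time $t=\tau_k+J$.  This proves
part 2 of the main result.

{\it Remark:\/} Let $h(u)\le T$ be the expected number of further
letters needed to make the word $u$ coalescent.  If $h$ is known, then
the constant $12$ can be replaced by $1$.  Run one more cycle, and at
each of its prefixes $u\in\N$ make $u$ the current candidate with
probability $1/(1+T-h(u))$.  The chance that no candidate is chosen
from $u$ onwards is $1-h(u)/T$.  Indeed this bounded function is $1$
on coalescent words, and it satisfies the one-step recursion because
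$\E\,h(uf)=h(u)-1$.  So each prefix, once reached, is the last
candidate with probability $1/T$, and the last candidate is an anchor.

\section{Read-once sampling in limited memory}
\label{sec:memory}

The samples in \sref{readonce} lie on an orbit of $\psi$, and we do
not learn which orbit until the end.  To save memory we force the
orbits to merge, by rounding them down to grids.  Rounding wastes
letters, so we round finely at most steps and coarsely at a few.

\subsection*{The rule}

Fix an integer $M$ with $2T\le M\le4T$, an integer $b\ge2$, and
$K=2^b$.  The multiples of $M$ are {\it checkpoints}, and they cut the
stream into blocks.  The {\it level\/} of the checkpoint $jM$ is the
largest $i\le b$ such that $2^i$ divides $j$.  A block that begins at
a checkpoint of level $b$ is a {\it gate}, and a gate together with
the next $K-1$ blocks is an {\it epoch}.  A gate is {\it open\/} if it
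is coalescent, which by Markov's inequality has probability at least
$1/2$.

For $0\le i\le b$ let $G_i$ consist of the integers
$\lfloor j2^iM/K\rfloor$, $j\in{\mathbb Z}$, that are not strictly
inside a gate.  Then $G_0\supseteq\cdots\supseteq G_b$, and each grid
contains all the checkpoints.  So rounding down to a grid never passes
a checkpoint.  Outside the gates, rounding an integer down to $G_i$
loses less than $2^iM/K$.  Any $n$ consecutive integers include at
most $nK2^{-i}/M+1$ points of $G_i$.

For $t\in G_0$ define $\rho(t)$ as follows.  Round $\psi(t)$ down to
$G_0$, and call the result $s$.  Let $i$ be the highest level of a
checkpoint in $[s,t)$, or $0$ if there is none.  Then $\rho(t)$ is $s$
rounded down to $G_i$.  To compute $\rho$ and to test the gates, we
need to start sets only at the points of $G_0$.

The rule waits for an open gate, and from then on saves $X_t$ and
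$\rho(t)$ at each $t\in G_0$.  We explain below when they can be
discarded.  Suppose that it finds an open gate beginning at time $H$,
and that the previous one began at time $A$.  It follows the orbit
$t_0=H$, $t_{j+1}=\rho(t_j)$, and outputs $X_{t_0},X_{t_1},\ldots$, in
this order, for as long as $t_j>A$.

\subsection*{Exactness}

Call $f(A,H]$ a {\it tour}.  The tours are i.i.d., and each consists
of an epoch with an open gate followed by a geometric number of epochs
with closed gates.  As in read-once CFTP, we get the same distribution
by drawing epochs backwards in time until one has an open gate.  So to
study one tour we may take $H=0$, let the letters before time $0$ be
i.i.d., and let $A$ be the start of the last open gate before $0$.

Read these letters backwards.  Each $-t_j$ is a stopping time, since
$\rho(t)$ is at most $\psi(t)$ and is determined by $f(\psi(t),t]$.
Given the letters after $t_j$, the word $s_j=f(\psi(t_j),t_j]$ is
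therefore a fresh random backward word.  The event $t_j>A$ says that
no open gate begins in $[t_j,0)$, so it is determined by the letters
after $t_j$.  On this event $t_j\ge A+M$, because $t_j$ is not inside
a gate.  Then $\psi(t_j)\ge A$, so $s_j$ lies within the tour and
$X_{t_j}$ is its constant value.

Thus whether there is a $j$th output is settled before $s_j$ is read,
and if there is one, it has distribution $\pi$ given all the earlier
outputs of this tour and of previous tours.  The outputs are
independent draws from $\pi$.  Here we have needed only that gates
have a positive chance of being open.

\subsection*{Expected number of maps}

Let a tour have length $\Lambda$ and produce $R$ samples.  Its orbit
ends exactly at $A$, so $\Lambda$ is the total length of
$s_0,\ldots,s_{R-1}$ plus the letters lost to rounding.  The first
term has mean $T\,\E R$ by Wald's identity.

Rounding to $G_0$ loses less than $M/K$ per sample, except that once
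per gate it may lose up to $M$.  Rounding on to $G_i$ loses less than
$2^iM/K$, which we charge to a checkpoint of level $i$ in $[s,t)$.
These intervals are disjoint along the orbit, so no checkpoint is
charged twice.  An epoch has $K2^{-i-1}$ checkpoints of each level
$i<b$, and one of level $b$.  Including the gate, the charges come to
at most $(b/2+2)M$ per epoch, and an epoch has $KM$ letters.  Hence
\[
  \E\Lambda\ \le\ (T+M/K)\,\E R+\frac{b/2+2}{K}\,\E\Lambda .
\]
By the elementary renewal theorem, the expected number of maps drawn
for $k$ samples, divided by $k$, tends to
$\E\Lambda/\E R\le(1+O(b/K))\,T$.

\subsection*{Memory}

Fix a time $t$; for the estimates we may extend the stream to negative
times.  The live sets are those started at points of $G_0$ in
$(\psi(t),t]$, and on average there are at most $K/2+1$ of them.

For the states, let $c_i$ be the last multiple of $2^iM$ strictly
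before $t$, and let
\[
  Z_i=G_i\cap(\psi(c_i)-M,\ c_i].
\]
Consider an orbit that starts after $c_i$.  Let $u$ be its first point
at or before $c_i$, and $u'$ the point before that, so $u=\rho(u')$.
We claim that $u\in Z_i$.  If $\psi(u')$ rounded down to $G_0$ is at
most $c_i$, then $u\in G_i$, because $c_i$ has level at least $i$.
Otherwise $u=c_i$, because rounding does not pass a checkpoint.  In
both cases $u>\psi(u')-M\ge\psi(c_i)-M$, which proves the claim.

An orbit that has yet to be output starts either at a time $\ge t$ or
at $c_b$, which is in $Z_b$.  Let $A$ be the start of the last gate
known to be open.  The rule may then discard all saved states except
those at
\begin{enumerate}
\item the points of $G_0$ in $(c_0,t]$;
\item for each $i<b$, the points in $(c_{i+1},c_i]$ of orbits from $Z_i$;
\item the points in $(A,c_b]$ of orbits from $Z_b$.
\end{enumerate}
It finds these by following the saved values of $\rho$.

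The first group has at most $K+1$ points.  For the others, note that
$(c_i-\psi(c_i))/M$ exceeds $j$ with probability at most $2^{-j}$, so
$|Z_i|$ has $L^3$ norm $O(K2^{-i})$.  Consecutive points of an orbit
enclose a coalescent word, so an orbit has at most $1+Y$ points in a
block of rank $Y$.  By \eqref{eq:blocks}, a random forward word is
longer than $T/2$ with probability at least $1/2$, and a block has
room for fewer than $8$ such words.  So the $L^3$ norm of $Y$ is
bounded by a universal constant.

The interval $(c_{i+1},c_i]$ has at most $2^i$ blocks.  By H\"older's
inequality, each $i$ contributes $O(K2^{-i}\cdot2^i)=O(K)$ points to
the second group on average.  The $e$th epoch before $c_b$ meets the
third group only if the gates of the $e-1$ epochs in between are
closed.  This has probability at most $2^{1-e}$, so by H\"older's
inequality that epoch contributes $O(K2^{-e/3})$ points on average.

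Altogether the rule holds $O(bK)$ states and sets on average, each
with at most two integers attached.  Given $m$, take the largest $b$
for which this bound is at most $m$.  Then $K$ is of order $m/\log m$,
and $b/K=O(\log^2m/m)$.  This proves part 3 of the main result.

\section{Limits on performance}
\label{sec:limits}

\subsection*{Black-box samplers}

A lower bound needs some restriction, since a sampler that knows $\pi$
needs no maps at all.  A {\it black-box sampler\/} learns about the
letters only by testing words for coalescence.  It handles states only
by copying them and applying drawn letters to them, beginning from a
fixed state.  It may have coins of its own, and it may know the joint
distribution of the answers to its tests.  We require it to give
independent exact samples for every system in which the answers have
that distribution.  The samplers of the main result are of this kind.

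Each output of such a sampler is the result of applying some word in
the drawn letters.  Call the shortest coalescent suffix of that word
the {\it certificate\/} of the output.

\begin{lemma}\label{lem:cert}
Almost surely each output of a black-box sampler has a certificate,
and no drawn letter is used twice among the certificates.  The
certificates are independent random backward words.
\end{lemma}

\begin{proof}
Give each letter an independent uniform tag in $[0,1]$, which the
tests ignore.  Take the states to be the tagged backward words, and
let the letter $f$ send $s$ to the shortest coalescent suffix of $sf$.
(Without the tags, this is the walk on a semaphore code of
\citet{rss}.)  A coalescent word sends every state to the word's own
shortest coalescent suffix.  So (A)--(C) hold, and a stationary state
is a random backward word with i.i.d.\ tags.  The sampler must be
correct for this system.  An output with no certificate would contain
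a tag of the fixed starting state, and a letter used twice would
repeat a tag.  For independent stationary samples both events have
probability $0$.  Each output is then equal to its certificate.
\end{proof}

The construction in the proof also shows that any family of nonempty
words that is closed under extension and satisfies (C) is the family
of coalescent words of some system.

Let $D$ be the number of letters drawn for $k$ samples.  Following
Wilson's terminology, call a black-box sampler a {\it retroactive
rule\/} if its outputs are states $X_\sigma$ of the one trajectory,
with $\sigma\le D$.  Its certificates are then disjoint subwords of
the stream.  The samplers in parts 1 and 3 are retroactive rules.

\subsection*{Expected number of maps}

Since each certificate has mean length $T$, Lemma~\ref{lem:cert} gives
\[
  \E D\ge kT \quad\text{for every black-box sampler.}
\]

Call a letter {\it inert\/} if it occurs in no minimal coalescent
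word, meaning one with no proper coalescent subword.  Suppose that a
letter is inert with probability $\beta>0$.  We show that then
\[
  \E D\ge (k+1)T \quad\text{for every retroactive rule,}
\]
so that coupling to the future is exactly optimal among these rules.
The shortest coalescent prefix of a backward word is minimal.  So an
inert letter in a certificate comes after a complete coalescent
subword of the stream, and is drawn after time $\tau_1$.  Now count
inert letters.  By Wald's identity applied backwards, the $k$
certificates contain $k\beta T$ of them on average.  By Wald's
identity applied forwards, $f(\tau_1,D]$ contains $\beta(\E D-T)$ of
them on average.  Hence $kT\le\E D-T$.

Any system can be given inert letters.  With probability $\beta$ draw
a new letter that acts as the identity, and keep the same minimal
coalescent words as before.  This does not change $\pi$, and the mean
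coalescence time tends to $T$ as $\beta\to0$.  Some hypothesis is
needed for the bound, since if $\tau$ is constant then the ends of the
cycles are already exact samples.

\subsection*{Rereading}

Suppose that a retroactive rule sees only which subwords of the stream
are coalescent, as it does if it keeps the table and rereads nothing.
We give a system for which no such rule can always produce a sample by
time $\tau_2$.

Take five equally likely letters $*,0,1,2,3$.  Declare a pair $fg$ to
be coalescent unless $f=*$ or $g=f-1$, and a word to be coalescent if
it contains such a pair.  Then $17$ of the $25$ pairs are coalescent,
so $T\le50/17<3$ by \eqref{eq:blocks}.

For $j\ge1$ and $z\in\{0,1,2,3\}$, the word $s=0\,{*}^j z$ is a
backward word.  Suppose that the stream begins with $xs$, and that the
rule picks the time at which this $s$ ends.  Then $x\in\N$, since
otherwise $\tau_2$ would come earlier.  Starting from the letter $z$,
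the stream has some number $i$ of noncoalescent adjacent pairs, and
then a coalescent pair, which ends at $\tau_2$.  The distribution
$p_z$ of $i$ is supported on $\{0,\ldots,z\}$, with $p_z(z)>0$.

What the rule sees by time $\tau_2$ depends only on $x$ and on
$n=j+i$.  Let $q(x,n,j)$ be the probability that it then picks the
time $|x|+j+2$, and let $Q(n,j)=\sum_{x\in\N}\mu(x)\,q(x,n,j)$.  By
Lemma~\ref{lem:cert} the certificate is $s$ with probability $\mu(s)$,
so
\[
  \sum_{i=0}^z p_z(i)\,Q(j+i,j)=1 .
\]
By induction on $z$ we get $Q(j+z,j)=1$.  But the rule picks only one
time, so $\sum_j q(x,n,j)\le1$.  Therefore
\[
  3=Q(3,1)+Q(3,2)+Q(3,3)\le\mu(\N)=T,
\]
which is a contradiction.

\subsection*{Memory}

A retroactive rule that saves no past state may need infinite expected
time for one sample.  To see this, let each letter be coalescent by
itself with probability $1/2$, and inert otherwise.  When the rule
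draws a coalescent letter, its history and its own coins determine the
number $J\le\infty$ of consecutive inert letters after which it would
stop.  Let $a_j$ be the expected number of coalescent letters that it
draws with $J=j$.  The certificate has length $j+1$ with probability
$2^{-j}a_j$, and by Lemma~\ref{lem:cert} this must be $2^{-j-1}$.  So
every $a_j$ is $1/2$, and $\E D\ge\sum_j a_j=\infty$.

Now let $m\ge1$ be an integer.  Let $m_t$ be the number of past states
that a retroactive rule holds when it draws $f_t$, and suppose that
$\E m_t\le m$ for all $t$.  We make no restriction on its other
memory.  We show that for a suitable system and all $k\ge2$,
\begin{equation}\label{eq:memory}
  \E D\ \ge\ \Bigl(1+\frac1{2112\,m}\Bigr)kT .
\end{equation}

The system is a shift register of length $L=264m$ with a latch.  Each
letter is marked with probability $1/L$.  A marked letter first copies
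the register into the latch, and every letter shifts a random symbol
into the register.  A word is coalescent when it has a marked letter
with at least $L$ letters before it, so $T=2L$.  In a backward word,
the $(L+1)$st letter is marked.  Thus the beginning of a certificate
cannot be recognized until $L$ steps later.

We may assume that $\E D\le2kT$.  Put $n=32kL$, so that
$\Pr[D>n]\le1/8$.  Call a time $u\le n-L-1$ {\it kept\/} if the rule
draws $f_{u+L+1}$, and just before doing so it either holds $X_u$ or
has already output it.  A state that is held this long is counted in
$L$ of the numbers $m_1,\ldots,m_n$.  So the expected number of kept
times is at most $k+mn/L\le33mk$.

There are $k-1$ gaps between consecutive certificates in the stream.
Suppose that $D\le n$ and that one of the gaps is empty, with one
certificate ending at time $u$ and the next beginning with $f_{u+1}$.
Then $u$ is kept and $f_{u+L+1}$ is marked.  Whether $u$ is kept is
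decided before this letter is seen.  So the expected number of empty
gaps is at most
\[
  \frac k8+\frac{33mk}{L}=\frac k4 .
\]
On average at least $k-1-k/4\ge k/4$ gaps are nonempty, and each of
them wastes a letter.  Hence $\E D\ge kT+k/4$, which is
\eqref{eq:memory}.

\section{Summary and open problems}
\label{sec:open}

With i.i.d.\ maps and funnelling, a forward run yields independent
perfect samples at the rate at which it coalesces, and no black-box
method yields them faster.  A rotation of the maps finds one in every
cycle after the first.  If no map may be reread, the extra cost is
$O(T)$ in total.  For retroactive rules that hold $m$ states, the
worst-case extra cost per sample is between constant multiples of
$T/m$ and $T\log^2m/m$.

We have not closed this logarithmic gap, and our memory bound does not
cover samplers that route the maps among several trajectories.  We do
not know the best constant to put in place of $12$ when the
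distribution of the maps is unknown.  It would also be interesting to
find the best possible cost per sample when every set update is
counted, rather than every map drawn.

\end{document}
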